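\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CL}{\mathcal L}
\newcommand{\CH}{\mathcal H}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CA}{\mathcal A}
\newcommand{\CT}{\mathcal T}
\newcommand{\FB}{\mathfrak B}
\newcommand{\fg}{\mathfrak g}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\Dm}{\widehat\Delta}

\title{The Cubic Law of Gauss--Newton Training\\ for Physics-Informed Neural Networks at Finite Width}
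\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The infinite-width theory of physics-informed neural networks suggests that the Gauss--Newton method becomes exponentially fast once its regularizer is allowed to decrease. In practice the width $N$ is finite, and the regularizer is set by a trust-region rule. We determine the convergence rate of this algorithm on the continuous residual loss of a linear PDE, for a randomly initialized $\tanh$ network in which all parameters are trained. The method converges globally, but its exponential phase is a transient. In the standard tangent-kernel scaling, and for every solution in a dense class, the loss after $k$ iterations is with high probability
\[
N^{-2}k^{-3}
\]
up to logarithmic factors, from above and from below, until $k$ is exponentially large in a power of $N$. The lower bound holds for every choice of regularizers that keeps the steps short and passes the usual sufficient-decrease test. It is caused by the curvature of the network, which disappears in the overparameterized limit. One additional residual evaluation per iteration improves the rate to $k^{-5}$, and $q$ evaluations improve it to $k^{-2q-3}$. The proofs follow the training trajectory over exponentially long horizons without a spectral gap. They also show that consecutive eigenvalues of the limiting kernel operator differ by at most a polylogarithmic factor.
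\end{abstract}

\section{Introduction}

Gauss--Newton methods with adaptive regularization are among the most accurate optimizers for physics-informed neural networks (PINNs) \cite{SMS,WJC}. Riedl, Sirignano and Spiliopoulos \cite{RSS} recently analyzed regularized second-order training on the continuous PINN loss. They fix the regularizer $\gamma$ and the number of steps, and send the width to infinity. In the limit, a full step multiplies the residual in a mode with kernel eigenvalue $\lambda$ by $\gamma/(\gamma+\lambda)$. Nothing in the limit prevents one from decreasing $\gamma$ geometrically, so it predicts that high accuracy takes very few iterations. We ask how many iterations a network of finite width needs.

As in \cite{RSS}, consider a linear second-order PDE
\begin{equation}\label{eq:PDE}
\CL u=h\quad\text{in }U\subset\bbR^d,\qquad u=0\quad\text{on }\partial U,
\end{equation}
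and the neural network (NN) and loss
\begin{equation}\label{eq:NN}
g^N_\theta(x)=\frac{\chi(x)}{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),\qquad
L^N(\theta)=\frac12\|\CL g^N_\theta-h\|^2_{L^2(U)} .
\end{equation}
The fixed function $\chi$ enforces the boundary condition, and all parameters $\theta^i=(c^i,w^i,\eta^i)$ are trained. We take $\beta\in[1/2,1)$, which adds the standard tangent-kernel scaling $\beta=1/2$ to the range of \cite{RSS}.

\paragraph{Training with the trust-region Gauss--Newton method.}
Write $\theta=\theta_0+\tau v$ with $\tau=N^{\beta-1}$, and measure displacements by $\|v\|_N^2=\frac1N\sum_i|v^i|^2$. For $\beta=1/2$, $\|v\|_N$ is the Euclidean norm of $\theta-\theta_0$. Let $r(v)=\CL g^N_\theta-h$, let $J$ be its derivative in $v$, and let $J^*$ be the adjoint with respect to $\|\cdot\|_N$. For $\gamma>0$, the regularized Gauss--Newton step is
\begin{equation}\label{eq:step}
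s(\gamma)=-(\gamma\Id+J^*J)^{-1}J^*r .
\end{equation}
In the original parameters, $\tau s(\gamma)$ is the step of \cite{RSS} with regularizer $\gamma/N^{2\beta-1}$. Its predicted and actual reductions are
\[
\pred=\|r\|^2-\|r+Js\|^2=\|Js\|^2+2\gamma\|s\|_N^2,\qquad \ared=\|r(v)\|^2-\|r(v+s)\|^2 .
\]
Fix a maximal radius $\Dm\in(0,1]$ and put $\Delta_0=\Dm$. Iteration $k$ has two parts.
\begin{enumerate}[label=T\arabic*]
\item\label{T1} Take the smallest $\gamma>0$ for which $\|s(\gamma)\|_N\le\Delta_k$ and $\pred\le\frac12\|r\|^2$.
\item\label{T2} If $\ared<\frac14\pred$, reject the step and set $\Delta_{k+1}=\Delta_k/4$. Otherwise accept it, and set $\Delta_{k+1}=\min\{2\Delta_k,\Dm\}$ if $\ared\ge\frac34\pred$ and $\Delta_{k+1}=\Delta_k$ if not.
\end{enumerate}
This is the trust-region form of the Levenberg--Marquardt method \cite{More,NW}. The second condition in \ref{T1} is a version of Hanke's safeguard for ill-posed problems \cite{Hanke}. If \ref{T1} has no smallest solution, the iteration stays where it is. We write $K^N(\varepsilon)$ for the first $k$ with $L^N(\theta_k)\le\varepsilon$.

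\subsection{Contributions}

Our main result, Theorem~\ref{thm:law}, is the two-sided law $L^N(\theta_k)\approx N^{-2}k^{-3}$ for $\beta=1/2$. Logarithmic factors and the size of the solution are suppressed in the following summary.

\begin{itemize}
\item \emph{Global convergence at finite width.} Theorem~\ref{thm:upper} bounds $K^N(\varepsilon)$ by $\Dm^{-1}+(N^{4-4\beta}\varepsilon)^{-1/3}$. For regular solutions, a width polylogarithmic in $1/\varepsilon$ suffices.
\item \emph{A matching lower bound.} For $\beta<2/3$, Theorem~\ref{thm:lower} shows that $(N^{4\beta}\varepsilon)^{-1/3}$ steps are necessary. This holds for every stable PDE and every regular solution. The regularizers may be chosen with full knowledge of the problem, provided that the steps are short and give sufficient decrease.
\item \emph{Spacing of the kernel spectrum.} Proposition~\ref{prop:gaps} shows that the spectrum of the limiting kernel operator has no large gaps on the logarithmic scale. This is why the lower bound holds at every accuracy, and not only along a subsequence.
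\item \emph{Beating the exponent three.} Theorem~\ref{thm:corr} shows that $q$ corrections, computed with the same matrix, replace $\varepsilon^{-1/3}$ by $\varepsilon^{-1/(2q+3)}$.
\end{itemize}

\paragraph{Mathematical challenges.}
The number of iterations can be exponential in a power of $N$, and the residual is then far smaller than the error of the infinite-width approximation. Gr\"onwall estimates in function space cannot reach this regime. We work with polynomial moments of the neurons, and in these coordinates we compare the trajectory with its linearization in total variation.

The lower bound requires the second derivative of the residual to be large in the directions that the algorithm takes. This second derivative has mean zero at initialization, has no sign, and changes during training by an amount comparable to its size. We use the fact that the directions are determined, to leading order, by moments that are linear in the outer weights. The curvature also involves cubic moments, and these carry asymptotically independent randomness.

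\subsection{Organization}

Section~\ref{sec:main} states the assumptions and results. Section~\ref{sec:upper} introduces the moment coordinates and proves the upper bounds. Section~\ref{sec:spec} treats the spectrum of the limiting kernel. Section~\ref{sec:lower} proves the lower bound and the cubic law.

\subsection{Related works}

\emph{Second-order training}: For finitely many data or collocation points, a positive definite kernel matrix gives geometric or faster convergence of natural gradient and Newton methods \cite{ZMG,Xu,RSpS}. The continuous PINN loss has no spectral gap. It is treated in the infinite-width limit in \cite{JSC} for gradient descent and in \cite{RSS} for second-order methods. The latter is the closest work to ours. It gives finite-width estimates for a fixed number of steps, and geometric rates on finitely many modes of the limit. We know of no earlier sharp rate for the full loss at finite width.

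\emph{Fixed features}: If the hidden layer is frozen, training is a linear least-squares problem. Ming and Yu \cite{MY} prove spectral approximation rates for random features, together with exponential decay of the singular values for $\tanh$ features. Proposition~\ref{prop:gaps} is an estimate in the opposite direction.

\emph{Nonlinear least squares}: The picture of Levenberg--Marquardt iterates slowed down by narrow curved valleys is developed in \cite{TMS}, where geodesic acceleration is proposed as a remedy. Corrections that reuse the Jacobian are also studied in \cite{Fan}. We prove rates for this picture, and claim no novelty for the algorithms. The monotonicity argument in Section~\ref{sec:proofupper} follows Hanke \cite{Hanke}, and the moment coordinates give an approximate form of the range invariance condition of regularization theory \cite{KNS}. The cancellation that makes the curvature of order $1/N$ is familiar from the neural tangent hierarchy \cite{HY}.

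\subsection{Notation}

The norm of $L^2(U)$ and operator norms are written $\|\cdot\|$. The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $|\cdot|_1$, and $|v|_\infty=\max_i|v^i|$. We put $\CH^2_{(0)}=\CH^2(U)\cap\CH^1_0(U)$. A single neuron is $\vartheta=(c,\omega)$ with $\omega=(w,\eta)$, and
\[
\sigma_\omega(x)=\sigma(w\cdot x+\eta),\qquad \psi_\omega=\CL(\chi\sigma_\omega),\qquad \nu=N^{1/2-\beta}\le1 .
\]
Note that $\tau\nu=N^{-1/2}$. Positive constants $C$ and $b$ may change from line to line. They depend only on the PDE, $\chi$, $\beta$, the initialization, and parameters declared to be fixed.

\section{Discussion of the Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[PDE]\label{asm:PDE}
The domain $U$ is bounded and connected, with $C^{3,\varsigma}$ boundary for some $\varsigma\in(0,1)$. The operator $\CL$ is linear, of second order, and has bounded coefficients. It is stable, meaning that $\|f\|\le C\|\CL f\|$ for $f\in\CH^2_{(0)}$. The PDE \eqref{eq:PDE} has a solution $u\in\CH^2_{(0)}$.
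\end{assumption}

\begin{assumption}[Neural network]\label{asm:NN}
The activation is $\sigma=\tanh$. The function $\chi\in C^3_b(\bbR^d)$ is positive in $U$ and vanishes on $\partial U$ with nonzero normal derivative. The initial neurons are independent with law $\mu_0$, the uniform distribution on $[-1,1]\times\Omega$, where $\Omega=[-R,R]^{d+1}$ and $R>0$ is fixed.
\end{assumption}

Both assumptions are in force throughout. For $a\in L^2(\mu_0;\bbR^{d+2})$ define
\[
\CA a=\bbE_{\mu_0}\big[\nabla_\vartheta(c\,\chi\sigma_\omega)\cdot a(\vartheta)\big],\qquad \CJ=\CL\CA .
\]
Then $\CJ\CJ^*$ is the limiting kernel operator, denoted by $\CL T_{B_0^*}$ in \cite{RSS}. For $\varepsilon\in(0,1)$, we call $\ell$ a \emph{size parameter for $\varepsilon$} if
\begin{equation}\label{eq:size}
\ell\ge\max\{2,\log(N/\varepsilon)\}\quad\text{and}\quad \|h-\CJ a\|^2\le\varepsilon/16\ \text{ for some $a$ with }\|a\|_{L^2(\mu_0)}\le\ell .
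\end{equation}

Let $\FB_\kappa$ be the space of functions $\CT[\omega\mapsto\chi\sigma_\omega]$, where $\CT$ is a bounded linear functional on $C^\kappa(\Omega)$. Its norm is the infimum of $\|\CT\|$ over all such representations. We call $u$ \emph{regular} if $u\in\FB_\kappa$ for some $\kappa$. This includes $u=\chi f$ whenever $f$ is a finite network, or a network given by a finite measure, with hidden weights in $\Omega$. Differentiating at $w=0$ shows that it also includes $u=\chi f$ for every polynomial $f$. By Lemma~\ref{lem:rep}, a regular solution has the size parameter $C\log^C(N/\varepsilon)$.

\subsection{Global convergence at finite width}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\beta\in[1/2,1)$. There is a constant $C_0$ with the following property. If $\ell$ is a size parameter for $\varepsilon\in(0,1)$ and $N^{1-\beta}\ge\ell^{C_0}$, then, with probability at least $1-1/\ell$,
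\[
K^N(\varepsilon)\le\ell^{C_0}\Big(\Dm^{-1}+\big(N^{4-4\beta}\varepsilon\big)^{-1/3}\Big).
\]
\end{theorem}

For regular $u$, the first term depends on $\varepsilon$ only through logarithms. It corresponds to the fast phase seen in the infinite-width limit, and it is the only price of the maximal radius.

\begin{corollary}[Arbitrary strong solutions]\label{cor:global}
Fix $\Dm$ and $\varepsilon$, and let $u\in\CH^2_{(0)}$ be arbitrary. With probability tending to one as $N\to\infty$, all sufficiently late iterates satisfy $L^N(\theta_k)\le\varepsilon$ and $\|g^N_{\theta_k}-u\|^2\le C\varepsilon$.
\end{corollary}

\subsection{The cubic law}

Fix $\rho\in(0,1)$. A \emph{short-step descent sequence} is a finite or infinite sequence $v_0=0$, $v_{k+1}=v_k+s_k$, where $s_k$ is the step \eqref{eq:step} at $v_k$ with some $\gamma_k>0$, and
\begin{equation}\label{eq:short}
\|s_k\|_N\le\Dm,\qquad \ared_k\ge\rho\,\pred_k .
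\end{equation}
The $\gamma_k$ are otherwise arbitrary. The accepted steps of \ref{T1}--\ref{T2} form such a sequence with $\rho=1/4$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\beta\in[1/2,2/3)$. There is a constant $C_0$ with the following property. Let $\ell$ be a size parameter for $\varepsilon\le N^{-2}$, and suppose that
\begin{equation}\label{eq:lowercond}
N^{2-3\beta}\ge\ell^{C_0},\qquad \Dm\le\ell^{-C_0}N^{3/2-3\beta}.
\end{equation}
Then, with probability at least $1-1/\ell$, every short-step descent sequence needs at least
\[
\ell^{-C_0}\big(N^{4\beta}\varepsilon\big)^{-1/3}
\]
steps to reach loss $\varepsilon$.
\end{theorem}

The two theorems have the same power of $\varepsilon$. For $\beta=1/2$ they also have the same power of $N$.

\begin{theorem}[Cubic law]\label{thm:law}
Let $\beta=1/2$, let $u$ be regular, and let $\Dm=N^{-\delta}$ for a fixed $\delta>0$. There are $C,b>0$ such that, for all large $N$ and each $k$ with $N^{2\delta}\le k\le\exp(N^b)$, the method \ref{T1}--\ref{T2} satisfies
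\[
\frac{1}{(\log k)^C}\cdot\frac1{N^2k^3}\ \le\ L^N(\theta_k)\ \le\ (\log k)^C\cdot\frac1{N^2k^3}
\]
with probability at least $1-1/\log N$.
\end{theorem}

The exponents have the following informal explanation. The random initialization excites every mode of the kernel. Halving the loss $L$ therefore requires a displacement of order one, however small $L$ is. A step of length $\Delta$ gains about $L\Delta$. It also creates a residual of size $\Delta^2/N$, which costs $\Delta^4/N^2$. Acceptance forces $\Delta^3\le N^2L$, so each halving takes $(N^2L)^{-1/3}$ steps.

This explanation presumes that there are modes at every scale. The next result confirms it.

\begin{proposition}[Spacing of the spectrum]\label{prop:gaps}
The operator $\CJ\CJ^*$ has infinitely many positive eigenvalues $\lambda_1^*\ge\lambda_2^*\ge\cdots$, and $\lambda^*_{j+1}\ge\lambda^*_j/\log^C(1/\lambda^*_j)$ for large $j$. In particular, $[y,\,y\log^C(1/y)]$ contains an eigenvalue for every small $y>0$.
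\end{proposition}

\subsection{Correcting for curvature}

Let $Q(s)=r(v+s)-r(v)-Js$ and $W_\gamma=(\gamma\Id+J^*J)^{-1}J^*$. For a fixed $q\ge1$, define
\[
s^{(0)}=s(\gamma),\qquad s^{(i+1)}=s^{(0)}-W_\gamma Q(s^{(i)})\qquad(0\le i<q).
\]
The \emph{corrected method} uses $s^{(q)}$ as its trial step, while $\gamma$ and $\pred$ are still computed from $s^{(0)}$. Each correction needs one residual evaluation and no new factorization.

\begin{theorem}[Higher exponents]\label{thm:corr}
Under the hypotheses of Theorem~\ref{thm:upper}, with $C_0$ depending also on $q$, the corrected method satisfies
\[
K^N(\varepsilon)\le\ell^{C_0}\Big(\Dm^{-1}+\big(N^{(2q+2)(1-\beta)}\varepsilon\big)^{-1/(2q+3)}\Big)
\]
with probability at least $1-1/\ell$.
\end{theorem}

For $\beta=1/2$ and $q=1$, this replaces $N^{-2}k^{-3}$ by $N^{-2}k^{-5}$. The corrected and uncorrected methods coincide when $Q=0$, so the infinite-width limit cannot tell them apart.

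\begin{remark}[Scope]
The lower bound uses both conditions in \eqref{eq:short}. It makes no claim about long steps, about other acceptance tests, or about $\beta\ge2/3$. We do not treat Newton's method with the full Hessian. The hidden weights are uniform on a cube, whereas \cite{RSS} assumes full support. The powers of the logarithms depend on $d$ and are not optimized.
\end{remark}

\section{Proof Details for Theorems~\ref{thm:upper} and~\ref{thm:corr}}\label{sec:upper}

Here and in Section~\ref{sec:lower}, $A\lesssim B$ and $A=O(B)$ mean that the norm of $A$ is at most $\ell^CB$. These exponents $C$ never depend on $C_0$, which is chosen last. Thus every quantity of size $O(\tau)$ is smaller than any required fixed power of $1/\ell$. Since $\ell\ge\log N\ge C_0\log\ell$, the same holds for quantities of size $O(e^{-\ell})$. We put $\iota=e^{-10\ell}$ and recall that $N/\varepsilon\le e^\ell$.

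\subsection{Moment coordinates}

The map $\omega\mapsto\psi_\omega\in L^2(U)$ is odd and extends holomorphically to a neighborhood of $[-R-1,R+1]^{d+1}$. Truncating its Chebyshev series gives an odd $L^2(U)$-valued polynomial $\psi^m$, of degree at most $m\le C\ell$ in each variable, with $\|\psi-\psi^m\|_{C^2}\le e^{-11\ell}$ on that cube.

Let $\Omega_m=[-R-m^{-2},R+m^{-2}]^{d+1}$. The inequalities of Nikolskii and Markov, together with Chebyshev's growth bound, give
\begin{equation}\label{eq:markov}
\|P\|_{C^\kappa(\Omega_m)}\le Cm^C\|P\|_{L^2(\Omega)}
\end{equation}
for fixed $\kappa$ and every polynomial $P$ of degree at most $3m$ in each variable.

Equip the odd polynomials of degree at most $m$ in each variable with the inner product $\bbE[\nabla_\vartheta(cP)\cdot\nabla_\vartheta(cP')]$. This space has dimension $n\lesssim1$. A singular value decomposition gives an orthonormal basis $P_1,\dots,P_n$ and mutually orthogonal $\Psi_j\in L^2(U)$ with
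\[
\psi^m_\omega=\sum_jP_j(\omega)\Psi_j,\qquad \lambda_j=\|\Psi_j\|^2,\qquad\lambda_1\ge\dots\ge\lambda_n .
\]
For $p\in\bbR^n$ put $\Psi p=\sum_jp_j\Psi_j$, $P_p=\sum_jp_jP_j$ and $\varphi_p=cP_p$. Let $\varphi_j=cP_j$ and $\Lambda=\Psi^*\Psi=\operatorname{diag}(\lambda_j)$.

The map $\Pi a=(\bbE[\nabla\varphi_j\cdot a])_j$ satisfies $\Pi\Pi^*=\Id$ and $\|\CJ-\Psi\Pi\|\lesssim\iota$. Hence, with $X^*=\Pi a$ for the function $a$ in \eqref{eq:size},
\begin{equation}\label{eq:target}
\big|\sqrt{\lambda_j}-\sqrt{\lambda_j^*}\big|\lesssim\iota,\qquad |X^*|\le\ell,\qquad \|\Psi X^*-h\|\le\sqrt\varepsilon/3 ,
\end{equation}
where $\lambda_j=0$ for $j>n$.

Write $\langle f\rangle_v=\frac1N\sum_if(\theta_0^i+\tau v^i)$. The \emph{moment vector} is $X(v)=(\tau^{-1}\langle\varphi_j\rangle_v)_j\in\bbR^n$. Its derivative $D=D(v)$ has the adjoint $(D^*p)^i=\nabla\varphi_p(\theta^i)$. Its curvature is described by the $\bbR^n$-valued functions $\Gamma^p$ with components
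\begin{equation}\label{eq:Gamma}
\Gamma^p_j=\nabla^2\varphi_j[\nabla\varphi_p,\nabla\varphi_p]=2c\,P_p\,\nabla P_j\cdot\nabla P_p+c^3\,\nabla^2P_j[\nabla P_p,\nabla P_p].
\end{equation}

Both $\varphi_j$ and $\Gamma^p$ are odd in $c$, so they have mean zero. Apply Chebyshev's inequality and \eqref{eq:markov} to the $O(1)$ coefficients of the expressions below, viewed as polynomials in $p,z\in\bbR^n$. With $X_0=X(0)$ and $D_0=D(0)$, this gives an event $E_0$ of probability at least $1-1/(4\ell)$ on which
\begin{equation}\label{eq:init}
\begin{gathered}
|X_0|\lesssim\nu,\qquad \|D_0D_0^*-\Id\|\lesssim N^{-1/2},\qquad |\langle\Gamma^p\rangle_0|\lesssim N^{-1/2}|p|^2,\\
\big|\langle\nabla\Gamma^p\cdot\nabla\varphi_z\rangle_0-\bbE[\nabla\Gamma^p\cdot\nabla\varphi_z]\big|\lesssim N^{-1/2}|p|^2|z|.
\end{gathered}
\end{equation}
We work on $E_0$ for the rest of this section.

Put $\tau_v=\tau(1+|v|_\infty)$. As long as all neurons lie in $[-2,2]\times\Omega_m$, the estimates \eqref{eq:markov}, \eqref{eq:init} and $N^{-1/2}\le\tau$ give
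\begin{equation}\label{eq:basic}
\begin{gathered}
r=\Psi X-h+O(\iota),\qquad |J^*f-D^*\Psi^*f|_\infty\lesssim\iota\|f\|,\qquad |D^*p|_\infty\lesssim|p|,\\
|(D-D_0)^*p|_\infty\lesssim\tau_v|p|,\qquad\|DD^*-\Id\|\lesssim\tau_v,\qquad |\langle\Gamma^p\rangle_v|\lesssim\tau_v|p|^2 .
\end{gathered}
\end{equation}
In particular $\|r(0)\|\lesssim1$. We call $v$ \emph{admissible} if $\tau_v\le\ell^{-C_1}$, where the large constant $C_1$ is fixed in Lemma~\ref{lem:track}. At an admissible point $\|DD^*-\Id\|\le1/2$, and the neurons remain in $[-2,2]\times\Omega_m$ after any further displacement $s$ with $|s|_\infty\lesssim1$.

\subsection{A single Gauss--Newton step}

\begin{lemma}\label{lem:step}
Let $v$ be admissible with $\|r(v)\|\le\|r(0)\|$, and let $s=s(\gamma)$ satisfy $\|s\|_N\le1$. Put
\[
\zeta=r+Js,\qquad p=-\gamma^{-1}\Psi^*\zeta,\qquad \widetilde X=X+Ds .
\]
\begin{enumerate}[label=(\roman*)]
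\item We have $\zeta=\Psi\widetilde X-h+O(\iota)$ and $|s-D^*p|_\infty\lesssim\iota/\gamma$. Moreover, $|p|\le2\|s\|_N+O(\iota/\gamma)$ and $\widetilde X=X+p+O(\tau_v|p|+\iota/\gamma)$.
\item If $\gamma\ge e^{-2\ell}$, then $X(v+s)=\widetilde X+O(\tau\|s\|_N^2)$ and
\begin{equation}\label{eq:gain}
\ared=(1+O(\tau))\,\pred-\|Q(s)\|^2 .
\end{equation}
\item If in addition $\gamma|p|\ge e^{-3\ell}$, then $|p|\le3\|s\|_N$ and
\begin{equation}\label{eq:Q}
Q(s)=\tfrac\tau2\Psi\langle\Gamma^p\rangle_v+O\big(\tau^2|p|^3+\tau^3|p|^2\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Equation \eqref{eq:step} says that $\gamma s=-J^*\zeta$. Since $\|\zeta\|\le\|r\|\lesssim1$, part (i) follows from \eqref{eq:basic}.

If $\gamma\ge e^{-2\ell}$, then (i) gives $|p|+|s|_\infty\lesssim1$. Let $B(s)=X(v+s)-X-Ds$. Taylor's theorem, applied neuron by neuron to $\varphi_j$ and to $c(\psi-\psi^m)$, yields
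\begin{equation}\label{eq:split}
Q(s)=\Psi B(s)+e(s),\qquad |B(s)|\lesssim\tau\|s\|_N^2,\qquad\|e(s)\|\lesssim\iota\tau\|s\|_N^2 .
\end{equation}
Consequently,
\[
\langle\zeta,Q(s)\rangle=-\gamma\,p\cdot B(s)+O(\iota\tau\|s\|_N^2)=O(\tau\gamma\|s\|_N^2)=O(\tau\,\pred).
\]
Now \eqref{eq:gain} follows from $\ared=\pred-2\langle\zeta,Q(s)\rangle-\|Q(s)\|^2$.

In case (iii) we have $\iota/\gamma\le\tau^2|p|$. Hence $|p|\le3\|s\|_N$ and $|s-D^*p|_\infty\lesssim\tau^2|p|$. Inserting this into
\[
B(s)_j=\frac\tau{2N}\sum_i\nabla^2\varphi_j(\theta^i)[s^i,s^i]+O(\tau^2|s|_\infty^3)
\]
gives \eqref{eq:Q}.
\end{proof}

\subsection{Bounds along the training trajectory}

Given $\gamma_0,\gamma_1,\ldots>0$, define the clock $T_k=\sum_{i<k}\gamma_i^{-1}$ and the filter $\pi_k(\lambda)=\prod_{i<k}(1+\lambda/\gamma_i)^{-1}$. The linearized dynamics are
\[
Y_0=X_0,\qquad Y_{k+1}=Y_k+p_k^0,\qquad p^0_k=-\gamma_k^{-1}(\Lambda Y_{k+1}-\Psi^*h).
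\]
Put $\fg=\Lambda X_0-\Psi^*h=\Lambda(X_0-X^*)+\Psi^*(\Psi X^*-h)$. By induction and \eqref{eq:target},
\begin{equation}\label{eq:linear}
\Lambda Y_k-\Psi^*h=\pi_k(\Lambda)\fg,\qquad |\fg_j|\lesssim\lambda_j+\sqrt{\lambda_j\varepsilon}.
\end{equation}
The estimates in the next lemma do not depend on the number of steps.

\begin{lemma}[Tracking in total variation]\label{lem:track}
Fix a constant $A$. Let $v_0=0$ and $v_{k+1}=v_k+s_k$ for $k<K$, where $s_k$ is the step \eqref{eq:step} at $v_k$ with regularizer $\gamma_k$. Assume that $\|s_k\|_N\le1$ and $\|r(v_k)\|\le\|r(0)\|$ for $k<K$, and that $T_K\le\ell^A/\varepsilon$. Then $v_0,\dots,v_K$ are admissible. With $X_k=X(v_k)$, and with $p_k$ and $\widetilde X_k$ as in Lemma~\ref{lem:step},
\[
\max_{k\le K}|v_k|_\infty+\sum_{k<K}|p_k|\lesssim1,\qquad \sum_{k<K}|p_k-p_k^0|\lesssim\tau,
\]
and, for $1\le k\le K$,
\[
|X_k-Y_k|+|\widetilde X_{k-1}-Y_k|+|v_k-D_0^*(Y_k-Y_0)|_\infty\lesssim\tau .
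\]
\end{lemma}

\begin{proof}
By induction on $K$, we may assume that $v_0,\dots,v_{K-1}$ are admissible. Let $\bar\tau=\max_{k<K}\tau_{v_k}$. Since $T_K\le e^{2\ell}$, Lemma~\ref{lem:step}(i)--(ii) applies at each step, and $\iota T_K\le\tau$.

\emph{Step 1: The linearized path is short.}
By \eqref{eq:linear}, each coordinate of $p_k^0$ has a sign that does not depend on $k$. If $\lambda_j=0$, the $j$-th coordinate vanishes. Otherwise
\[
\sum_{k<K}|p^0_{k,j}|=(1-\pi_K(\lambda_j))\frac{|\fg_j|}{\lambda_j}\lesssim\min\{1,T_K\lambda_j\}\big(1+\sqrt{\varepsilon/\lambda_j}\big)\le1+\sqrt{T_K\varepsilon}.
\]
Hence $\sum_k|p_k^0|\lesssim1$.

\emph{Step 2: Comparison.}
Lemma~\ref{lem:step}(i) gives
\begin{equation}\label{eq:pk}
\gamma_kp_k=-(\Lambda\widetilde X_k-\Psi^*h)+O(\iota).
\end{equation}
With $\widetilde X_{-1}=X_0$, parts (i) and (ii) of that lemma therefore yield
\[
\widetilde X_k=\widetilde X_{k-1}-\gamma_k^{-1}(\Lambda\widetilde X_k-\Psi^*h)+f_k,\qquad \sum_k|f_k|\lesssim\bar\tau\sum_k|p_k|+\tau .
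\]
The difference $d_k=\widetilde X_k-Y_{k+1}$ solves $d_k+\gamma_k^{-1}\Lambda d_k=d_{k-1}+f_k$ with $d_{-1}=0$. Since $\Lambda$ is diagonal and nonnegative,
\[
|d_k|_1+|\gamma_k^{-1}\Lambda d_k|_1\le|d_{k-1}|_1+|f_k|_1 .
\]
Moreover, $p_k-p_k^0=-\gamma_k^{-1}\Lambda d_k+O(\iota/\gamma_k)$. Summing over $k$ and using $n\lesssim1$, we obtain
\begin{equation}\label{eq:compare}
\max_k|d_k|+\sum_k|p_k-p^0_k|\le\ell^C\Big(\bar\tau\sum_k|p_k|+\tau\Big),
\end{equation}
where $C$ does not depend on $A$ or $C_1$.

\emph{Step 3: Conclusion.}
Fix $C_1$ so large that $\ell^C\bar\tau\le1/2$. Step 1 and \eqref{eq:compare} give $\sum_k|p_k|\lesssim1$. Thus $|v_k|_\infty\le\sum_i|s_i|_\infty\lesssim1$ for all $k\le K$. It follows that $v_K$ is admissible and that the right-hand side of \eqref{eq:compare} is $O(\tau)$. Finally, $|X_k-\widetilde X_{k-1}|\lesssim\tau$, and the estimate on $v_k$ follows by summing $|s_i-D_0^*p_i|_\infty\lesssim\tau|p_i|+\iota/\gamma_i$.
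\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:global}}\label{sec:proofupper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $F=\|r\|^2$ and $M^2=|X_0-X^*|^2+1\lesssim1$. We consider only iterations that start with $F>2\varepsilon$. In Step 1, indices count accepted steps.

\emph{Step 1: The iterates stay in the range of Lemma~\ref{lem:track}.}
We prove by induction that
\begin{equation}\label{eq:fejer}
|X_K-X^*|^2+\varepsilon T_K\le M^2 .
\end{equation}
Suppose that this holds, so that $v_K$ is admissible. Let $\gamma$ satisfy both constraints in \ref{T1} at $v_K$. Then $\|\zeta\|^2\ge F/2>\varepsilon$. Lemma~\ref{lem:step}(i) and \eqref{eq:target} give $\|\zeta-\Psi(\widetilde X-X^*)\|\le\|\zeta\|/2$, whence
\begin{equation}\label{eq:mono}
-\gamma\,p\cdot(\widetilde X-X^*)\ge\tfrac12\|\zeta\|^2\ge F/4 .
\end{equation}
Since $|\widetilde X-X^*|\le M+2\le3M$, we deduce that
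\begin{equation}\label{eq:gs}
\gamma|p|\ge\frac F{12M},\qquad\gamma\|s\|_N\ge\frac F{30M}.
\end{equation}
In particular $\gamma\ge\varepsilon/(15M)$. The functions $\|s(\gamma)\|_N$ and $\pred$ are continuous in $\gamma$ and vanish as $\gamma\to\infty$, so the smallest $\gamma$ in \ref{T1} exists.

If the step is accepted, then $T_{K+1}\le16M^2/\varepsilon$, and Lemma~\ref{lem:track} applies with a fixed $A$. For $k\le K$, both $X_{k+1}$ and $\widetilde X_k$ equal $X_k+p_k+O(\tau|p_k|+\iota/\gamma_k)$. Hence
\[
|X_{k+1}-X^*|^2\le|X_k-X^*|^2+2p_k\cdot(\widetilde X_k-X^*)+O(\tau|p_k|+\iota/\gamma_k).
\]
By \eqref{eq:mono}, the middle term is at most $-\varepsilon/\gamma_k$. The errors sum to $O(\tau)$, which is at most one. This proves \eqref{eq:fejer} for $K+1$.

\emph{Step 2: The radius is bounded below.}
One of the constraints in \ref{T1} is active. By \eqref{eq:gs} and $\pred\ge2\gamma\|s\|_N^2$, a trial step with radius $\Delta\le1$ satisfies
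\begin{equation}\label{eq:pred}
\pred\ge\frac{F\Delta}{15M}.
\end{equation}
By \eqref{eq:gs}, Lemma~\ref{lem:step}(iii) applies. Since $\tau_v\lesssim\tau$, it gives $\|Q(s)\|\lesssim\tau^2\Delta^2$. It follows from \eqref{eq:gain} that $\ared\ge\frac34\pred$ whenever
\[
\Delta\le\Delta_*:=\ell^{-C}(\varepsilon/\tau^4)^{1/3}.
\]
The radius therefore never falls below $\Delta_{\min}=\min\{\Dm,\Delta_*/4\}$.

\emph{Step 3: Counting.}
Each accepted step multiplies $F$ by at most $1-\Delta_{\min}/(60M)$. There are thus $O(1/\Delta_{\min})$ accepted steps before $F\le2\varepsilon$. An accepted step at most doubles the radius, and a rejection divides it by four. The number of rejections is hence at most the number of accepted steps plus $\log_4(1/\Delta_{\min})$. Since $\tau^4=N^{4\beta-4}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
If $f$ is orthogonal to the range of $\CJ$, then $\langle f,\psi_\omega\rangle$ vanishes on $\Omega$, and by analyticity for all $\omega$. Thus $f$ lies in the null space of the limiting kernel operator for Gaussian hidden weights. By \cite[Lemma~2.5]{RSS}, that null space is orthogonal to $\CL(\CH^2_{(0)})$. Therefore $h$ lies in the closure of the range of $\CJ$, and $\ell=\log(N/\varepsilon)$ is a size parameter for large $N$. Now use Theorem~\ref{thm:upper}, the monotonicity of the loss, and the stability of $\CL$.
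\end{proof}

\subsection{Proof of Theorem~\ref{thm:corr}}

\begin{proof}
Consider a step $s=s^{(0)}$ as in Lemma~\ref{lem:step}(ii). For displacements with $|s'|_\infty,|s''|_\infty\lesssim1$, the terms in \eqref{eq:split} satisfy
\[
|B(s')-B(s'')|+\iota^{-1}\|e(s')-e(s'')\|\lesssim\tau\big(\|s'\|_N+\|s''\|_N\big)\|s'-s''\|_N .
\]
By \eqref{eq:basic}, $\Psi=JD^*(DD^*)^{-1}+O(\iota)$. Spectral calculus gives
\[
\|W_\gamma J\|\le1,\quad\|W_\gamma\|\le\gamma^{-1/2},\quad\|\Id-JW_\gamma\|\le1,\quad\|(\Id-JW_\gamma)J\|\le\sqrt\gamma .
\]
Since $W_\gamma f=J^*(\gamma\Id+JJ^*)^{-1}f$, the bounds \eqref{eq:basic} also give $|W_\gamma f|_\infty\lesssim\|W_\gamma f\|_N+\iota\|f\|/\gamma$. Induction on $i$ now yields $|s^{(i+1)}-s^{(i)}|_\infty\lesssim\tau^{i+1}\|s\|_N^{i+2}$.

The corrections thus change $v+s$ and $X(v+s)$ by $O(\tau\|s\|_N^2)$. Errors of this size are already allowed for in the proofs of Lemma~\ref{lem:track}, \eqref{eq:fejer} and \eqref{eq:pred}, so these statements remain valid.

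The new remainder $\widetilde Q=r(v+s^{(q)})-\zeta$ has the two representations
\[
\widetilde Q=J(s^{(q)}-s)+Q(s^{(q)})=(\Id-JW_\gamma)Q(s^{(q-1)})+Q(s^{(q)})-Q(s^{(q-1)}).
\]
The first, together with $J^*\zeta=-\gamma s$, gives $\langle\zeta,\widetilde Q\rangle=O(\tau\,\pred)$ as before. The second gives $\|\widetilde Q\|\lesssim\tau\sqrt\gamma\,\|s\|_N^2+\tau^{q+1}\|s\|_N^{q+2}$. Hence
\[
\ared=(1+O(\tau))\,\pred+O(\tau^{2q+2}\Delta^{2q+4}).
\]
Steps 2 and 3 of the preceding proof now apply with $\Delta_*=\ell^{-C}(\varepsilon/\tau^{2q+2})^{1/(2q+3)}$.
\end{proof}

\section{Proof Details for Proposition~\ref{prop:gaps}}\label{sec:spec}

In this section $m$ is a free integer parameter. The idea is that a large gap in the spectrum would produce a finite-dimensional space of analytic functions that is almost invariant under multiplication by $x_1$.

\begin{lemma}\label{lem:rep}
The operator $\CA$ is bounded from $L^2(\mu_0)$ to $\FB_1$. Conversely, fix $\kappa$. For $f\in\FB_\kappa$ and $m\ge1$, there is a function $a$ with
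\[
\|a\|_{L^2(\mu_0)}\le Cm^C\|f\|_{\FB_\kappa},\qquad\|f-\CA a\|_{\CH^2}\le Ce^{-bm}\|f\|_{\FB_\kappa}.
\]
\end{lemma}

\begin{proof}
The first assertion is immediate. Let $\CT$ represent $f$. By \eqref{eq:markov} and the Riesz theorem, there is $a_0(\omega)$ with $L^2$ norm at most $Cm^C\|\CT\|$ such that $\CT[P]=\bbE[a_0P]$ for all polynomials of degree at most $m$ in each variable. Take $a=(a_0,0)$. The $\CH^2$-valued map $\omega\mapsto\chi\sigma_\omega$ is within $Ce^{-bm}$ of such a polynomial in $C^\kappa(\Omega)$. The claim follows after decreasing $b$.
\end{proof}

\begin{lemma}\label{lem:mult}
Multiplication by $x_1$ is bounded from $\FB_1$ to $\FB_3$.
\end{lemma}

\begin{proof}
For odd $l\ge1$, let $b_l\in(0,1]$ be the product of $1-\mathsf p^{-2}$ over the primes $\mathsf p$ dividing $l$. We claim that
\begin{equation}\label{eq:tanh}
\tanh t=-\frac{\pi^2}4\sum_{l\text{ odd}}\frac{b_l}l\int_0^1(1-y)\tanh''(yt/l)\,dy .
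\end{equation}
Since $\tanh''(0)=0$, the series converges locally uniformly in $|\operatorname{Im}t|<\pi/2$. It suffices to compare Taylor coefficients. Put $S(z)=\sum_{l\text{ odd}}l^{-z}$. The partial fraction expansion of $\tanh$ gives
\[
\tanh t=\sum_{k\ge1}a_kt^{2k-1},\qquad a_k=2(-1)^{k-1}(2/\pi)^{2k}S(2k).
\]
Euler products give $\sum_{l\text{ odd}}b_ll^{-z}=S(z)/S(z+2)$. Since $\int_0^1(1-y)y^{2k-1}dy=1/(2k(2k+1))$, the coefficient of $t^{2k-1}$ on the right of \eqref{eq:tanh} is $-\frac{\pi^2}4a_{k+1}S(2k)/S(2k+2)=a_k$. This proves the claim.

For $f\in C^3(\Omega)$, write $\tilde f=\partial_{w_1}\partial_\eta f$ and
\[
(\mathcal Sf)(\omega)=-\frac{\pi^2}4\sum_{l\text{ odd}}\frac{b_l}l\int_0^1(1-y)\big[\tilde f(y\omega/l)-\tilde f(0)\big]dy .
\]
The $l$-th term has $C^1$ norm at most $Cl^{-2}\|f\|_{C^3}$, so $\mathcal S:C^3(\Omega)\to C^1(\Omega)$ is bounded. By \eqref{eq:tanh}, $\mathcal S$ maps $\omega\mapsto\sigma_\omega(x)$ to $\omega\mapsto x_1\sigma_\omega(x)$. If $\CT$ represents a function in $\FB_1$, then $\CT\circ\mathcal S$ represents its product with $x_1$.
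\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaps}]
\emph{Step 1: An inverse inequality.}
Let $P$ be a polynomial in $x$ of degree at most $m$ in each variable. The domain satisfies a uniform interior cone condition, and Markov's inequality on these cones gives $\sup_U|\nabla P|\le Cm^2\sup_U|P|$. Hence $|P|\ge\frac12\sup_U|P|$ on a ball in $U$ whose radius and distance from $\partial U$ are both at least $bm^{-2}$. On this ball $\chi\ge bm^{-2}$. For any $\mu\in\bbR$, we also have $|x_1-\mu|\ge bm^{-2}$ on at least half of the ball. Therefore
\[
\|\chi P\|_{\CH^2}\le Cm^C\min\{\|\chi P\|,\ \|(x_1-\mu)\chi P\|\}.
\]
The function $\CA a/\chi$ is holomorphic and bounded by $C\|a\|_{L^2(\mu_0)}$ near a cube containing $U$. Approximating it by a polynomial, we get, for $\mu$ in a bounded set,
\begin{equation}\label{eq:inverse}
\|\CA a\|_{\CH^2}\le Cm^C\min\{\|\CA a\|,\ \|(x_1-\mu)\CA a\|\}+Ce^{-bm}\|a\|_{L^2(\mu_0)} .
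\end{equation}

\emph{Step 2: Removing the PDE operator.}
Let $\mathsf s_j$ be the singular values of the compact operator $\CA:L^2(\mu_0)\to L^2(U)$. They are all positive, because by Lemma~\ref{lem:rep} the closure of its range contains $\chi P$ for every polynomial $P$. Use the min--max principle, the stability and boundedness of $\CL$, and \eqref{eq:inverse} with $m=\lceil C\log(1/\mathsf s_j)\rceil$. For large $j$, this gives
\[
b\,\mathsf s_j\le\sqrt{\lambda_j^*}\le \mathsf s_j\log^C(1/\mathsf s_j).
\]
It therefore suffices to prove the spacing estimate for $\mathsf s_j$.

\emph{Step 3: Spacing.}
Let $V$ be the span of the first $j$ left singular functions of $\CA$. The compression to $V$ of multiplication by $x_1$ is symmetric. It has a unit eigenvector $f$ with an eigenvalue $|\mu|\le C$, and then $\|(x_1-\mu)f\|=\operatorname{dist}(x_1f,V)$.

Write $f=\CA a$ with $\|a\|_{L^2(\mu_0)}\le1/\mathsf s_j$. By Lemmas~\ref{lem:rep} and~\ref{lem:mult}, $x_1f$ is within $Ce^{-bm}/\mathsf s_j$ of some $\CA a'$ with $\|a'\|_{L^2(\mu_0)}\le Cm^C/\mathsf s_j$. Since $\operatorname{dist}(\CA a',V)\le \mathsf s_{j+1}\|a'\|_{L^2(\mu_0)}$, inequality \eqref{eq:inverse} gives
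\[
1=\|f\|\le Cm^C\,\mathsf s_{j+1}/\mathsf s_j+Ce^{-bm}/\mathsf s_j .
\]
Taking $m=\lceil C\log(1/\mathsf s_j)\rceil$ yields $\mathsf s_{j+1}\ge \mathsf s_j/\log^C(1/\mathsf s_j)$ for large $j$. For the last assertion of the proposition, take the largest $j$ with $\lambda_j^*\ge y$.
\end{proof}

\section{Proof Details for Theorems~\ref{thm:lower} and~\ref{thm:law}}\label{sec:lower}

We return to the notation of Section~\ref{sec:upper}. Condition \eqref{eq:lowercond} reads
\begin{equation}\label{eq:small}
\tau/\nu^2\le\ell^{-C_0},\qquad\Dm/\nu^3\le\ell^{-C_0}.
\end{equation}
In particular $\tau\le\ell^{-C_0}$, so Lemmas~\ref{lem:step} and~\ref{lem:track} are available. Fix a deterministic index $j$ with $\lambda:=\lambda_j\in[\varepsilon,1]$. The estimates below are uniform in $j$, which is specified at the end.

\subsection{Curvature along the gradient flow}

On the time scale $1/\lambda$, the linearized gradient flow has velocity and displacement
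\[
\xi(t)=-\lambda^{-1}e^{-t\Lambda/\lambda}\fg,\qquad z(t)=\int_0^t\xi(t')\,dt' .
\]
On $E_0$, \eqref{eq:linear} shows that $\xi$, its derivative and $z$ are all $O(1)$ on $[1,4]$. For functions $f$ that are odd in $c$, let $Z(f)=\sqrt N\langle f\rangle_0$. Then $X_0=\nu(Z(\varphi_i))_i$. Define
\[
\Phi(p,z)=Z(\Gamma^p)+\nu^{-1}\bbE[\nabla\Gamma^p\cdot\nabla\varphi_z]\in\bbR^n .
\]
The first term is the curvature at initialization, and the second is its change during training. On $E_0$, for $z,\tilde z=O(1)$,
\begin{equation}\label{eq:lip}
|\Phi(p,z)-\Phi(\tilde p,\tilde z)|\lesssim\nu^{-1}\big((|p|+|\tilde p|)\,|p-\tilde p|+|p|^2|z-\tilde z|\big).
\end{equation}

We use the following theorem of Zhai \cite{Zhai}. Let $S_N$ be $N^{-1/2}$ times a sum of $N$ independent, identically distributed, centered vectors in $\bbR^{n'}$ of norm at most $B$. Then the $2$-Wasserstein distance between $S_N$ and the centered Gaussian vector with the same covariance is at most $5\sqrt{n'}\,B(1+\log N)/\sqrt N$.

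\begin{lemma}[The curvature does not cancel]\label{lem:curv}
With probability at least $1-1/\ell$, the event $E_0$ holds, $|\fg_j|\gtrsim\lambda\nu$, and
\begin{equation}\label{eq:curv}
\|\Psi\Phi(\xi(t),z(t))\|\gtrsim|\xi(t)|^2
\end{equation}
for all $t$ in a subset of $[2,3]$ of measure at least $3/4$.
\end{lemma}

\begin{proof}
\emph{Step 1: Gaussian coupling.}
Let $H(c)=c^3-\frac35c$, so that $\bbE[cH(c)]=0$. Let $P$ run through a basis of the polynomials of degree at most $3m$ in each variable that is orthonormal for the law of $\omega$. The variables $Z(cP)$ and $Z(H(c)P)$ are uncorrelated. Together they form a normalized sum of independent vectors whose dimension and norm are $O(1)$.

By Zhai's theorem and Markov's inequality, this vector can be coupled with a Gaussian vector of the same covariance so that the two differ by $O(N^{-1/2})$ with probability at least $1-1/(4\ell)$. Let $Z'$ be the corresponding Gaussian linear functional. Define $\fg'$, $\xi'$, $z'$ and $\Phi'$ by replacing $Z$ with $Z'$. In this proof, primes refer only to this replacement.

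\emph{Step 2: Anti-concentration.}
By \eqref{eq:markov}, $\bbE[\varphi_j^2]\gtrsim1$. Thus $\fg'_j$ is Gaussian with standard deviation $\gtrsim\lambda\nu$, and $|\fg'_j|\gtrsim\lambda\nu$ with probability at least $1-1/(4\ell)$.

Fix $t\in[2,3]$ and condition on all the variables $Z'(cP)$. This determines $\xi'(t)$, $z'(t)$ and the polynomial $V=P_{\xi'(t)}$. It does not change the law of the variables $Z'(H(c)P)$. By \eqref{eq:Gamma}, the vector $\Psi\Phi'(\xi'(t),z'(t))$ is a conditionally deterministic vector plus the centered Gaussian vector
\begin{equation}\label{eq:fresh}
Z'\big(H(c)\,\nabla_\omega^2\psi^m[\nabla V,\nabla V]\big).
\end{equation}
The trace of the covariance of \eqref{eq:fresh} is $\bbE[H^2]\,\bbE\|\nabla_\omega^2\psi^m[\nabla V,\nabla V]\|^2$. We bound it from below.

Put $\tilde x=(x,1)$. We have $|\tanh''(y)|\ge b|y|$ on bounded sets. By the stability of $\CL$, for $\omega\in\Omega$ and $e\in\bbR^{d+1}$,
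\[
\|\nabla_\omega^2\psi_\omega[e,e]\|\ge b\,\|\chi\,(\omega\cdot\tilde x)(e\cdot\tilde x)^2\|\ge b\,|\omega||e|^2 .
\]
The last inequality follows from homogeneity and the compactness of the unit spheres. By \eqref{eq:markov} and the mean value theorem in $\omega_1$,
\[
\big\|\omega_1|\nabla V|^2\big\|_{L^2(\Omega)}\gtrsim\sup_\Omega\big|\partial_{\omega_1}(\omega_1|\nabla V|^2)\big|\ge\sup_\Omega|\nabla V|^2\ge b\,|\xi'(t)|^2 .
\]
The final step uses $V(0)=0$. Replacing $\psi$ by $\psi^m$ costs only $O(\iota|\xi'(t)|^2)$. The trace is therefore $\gtrsim|\xi'(t)|^4$.

The vector \eqref{eq:fresh} lies in a space of dimension at most $n\lesssim1$, so it has standard deviation $\gtrsim|\xi'(t)|^2$ in some direction. For every $y>0$, it follows that
\[
\mathbb P\big(\|\Psi\Phi'(\xi'(t),z'(t))\|<y\,|\xi'(t)|^2\big)\lesssim y .
\]
Take $y=\ell^{-C}$ with $C$ large, integrate over $t$, and apply Markov's inequality. With probability at least $1-1/(4\ell)$, the primed version of \eqref{eq:curv} holds on a set of measure at least $3/4$.

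\emph{Step 3: Transfer.}
Intersect the three events above with $E_0$. For $t\in[2,3]$, the vectors $\xi(t)$ and $z(t)$ are affine in $X_0$, with linear parts of norm at most one. Hence
\[
|\xi-\xi'|+|z-z'|+|\fg_j-\fg_j'|/\lambda\lesssim\nu N^{-1/2}.
\]
This gives $|\fg_j|\gtrsim\lambda\nu$ and $|\xi(t)|\ge e^{-3}|\fg_j|/\lambda\gtrsim\nu$, and it shows that $|\xi'|\ge|\xi|/2$. By \eqref{eq:lip} and the coupling,
\[
|\Phi(\xi,z)-\Phi'(\xi',z')|\lesssim\nu^{-1}N^{-1/2}|\xi|^2=\tau|\xi|^2 .
\]
This error is absorbed into the lower bound of Step 2.
\end{proof}

The event in Lemma~\ref{lem:curv} depends only on the initialization. The next proof is deterministic on this event, so it covers all choices of regularizers at once.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Consider a short-step descent sequence. Put $\alpha_k=\lambda/\gamma_k$, $t_k=\lambda T_k=\sum_{i<k}\alpha_i$ and $F_k=\|r(v_k)\|^2$. The sequence $F_k$ is nonincreasing.

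\emph{Step 1: The clock advances slowly.}
Let $t_k\le3$, and suppose first that $\alpha_k\le1$. Then Lemma~\ref{lem:track} applies up to index $k+1$. By \eqref{eq:pk} and \eqref{eq:linear},
\[
\gamma_kp_{k,j}=-\pi_{k+1}(\lambda)\fg_j+O(\lambda\tau).
\]
Since $\pi_{k+1}(\lambda)\ge e^{-4}$, condition \eqref{eq:small} gives $\gamma_k|p_k|\gtrsim\lambda\nu$. Lemma~\ref{lem:step}(iii) therefore applies, and $\alpha_k\nu\lesssim|p_k|\le3\Dm$. Thus
\begin{equation}\label{eq:alpha}
\alpha_k\le\alpha:=\ell^C\Dm/\nu\le1/4 .
\end{equation}
The case $\alpha_k>1$ cannot occur. Indeed, $\|s(\gamma)\|_N$ is nonincreasing in $\gamma$, so the step at $v_k$ with $\gamma=\lambda$ would also have length at most $\Dm$. The argument above does not require the last step to be accepted. It would apply to this step and give $1\le1/4$.

In the same way, $(\Psi^*r(v_k))_j=\pi_k(\lambda)\fg_j+O(\lambda\tau)$. Since $|(\Psi^*r)_j|\le\sqrt\lambda\,\|r\|$, there is a constant $C_2$, independent of $j$, such that
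\begin{equation}\label{eq:floor}
F_k\ge\ell^{-C_2}\lambda\nu^2\qquad\text{whenever }t_k\le3 .
\end{equation}

\emph{Step 2: Little loss remains after time one.}
We claim that
\begin{equation}\label{eq:budget}
F_k\lesssim\lambda\qquad\text{whenever }t_k\ge1 .
\end{equation}
For $t_k<1$, let $s^*=D^*(DD^*)^{-1}(X^*-X_k)$, with $D=D(v_k)$. Then $\|r+Js^*\|\le\sqrt\lambda$ and $\|s^*\|_N\le M'$, where $1\le M'\lesssim1$ does not depend on $k$. Put $A'=8\ell/\rho$ and $y=A'\alpha_k$, so that $y\le1$ by \eqref{eq:alpha} and \eqref{eq:small}.

Suppose that $F_k\ge4A'M'^2\lambda$. Then $\|r+yJs^*\|\le(1-y/2)\sqrt{F_k}$. Since $s_k$ minimizes $\|r+Js\|^2+\gamma_k\|s\|_N^2$,
\[
\pred_k\ge yF_k/2-\gamma_ky^2M'^2=y\,(F_k/2-A'M'^2\lambda)\ge yF_k/4 .
\]
By \eqref{eq:short}, $F_{k+1}\le e^{-2\ell\alpha_k}F_k$. Since $e^{-2\ell}F_0\le\lambda$, the sequence $F_k$ drops below $4A'M'^2\lambda$ no later than the first index with $t_k\ge1$. This proves \eqref{eq:budget}.

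\emph{Step 3: The steps follow the gradient flow.}
From now on, suppose that the clock eventually exceeds $3$. Let $t_k\in[1,4]$, with all earlier steps satisfying \eqref{eq:alpha}, and let $y\ge0$. Concavity of the logarithm gives $\pi_k(\lambda y)\le(1+y/4)^{-4}$. The inequalities $a-a^2/2\le\log(1+a)\le a$ then give
\[
0\le\pi_k(\lambda y)-e^{-t_ky}\le2\alpha y^2(1+y/4)^{-4}.
\]
Apply this with $y=\lambda_i/\lambda$, and recall from \eqref{eq:linear} that $|\fg_i|/\lambda\lesssim y+\sqrt y$. For $t\in[2,3]$, let $k=k(t)$ be the index with $t_k\le t<t_{k+1}$, and put $z_k=Y_k-Y_0$. We obtain
\[
|p_k^0/\alpha_k-\xi(t)|+|z_k-z(t)|\lesssim\alpha .
\]
By Lemma~\ref{lem:track},
\[
\int_2^3\frac{|p_{k(t)}-p^0_{k(t)}|}{\alpha_{k(t)}}\,dt\le\sum_{k:\,t_k\le3}|p_k-p_k^0|\lesssim\tau .
\]
Markov's inequality and Lemma~\ref{lem:curv} now provide a set $I\subset[2,3]$ of measure at least $1/2$ on which \eqref{eq:curv} holds and
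\begin{equation}\label{eq:dir}
|p_k/\alpha_k-\xi(t)|+|z_k-z(t)|\lesssim\tau+\alpha .
\end{equation}

\emph{Step 4: These steps have a large remainder.}
Let $t\in I$ and $k=k(t)$. By Lemma~\ref{lem:track}, $v_k^i=\nabla\varphi_{z_k}(\theta_0^i)+O(\tau)$ for every neuron. Taylor's theorem and \eqref{eq:init} give
\[
\langle\Gamma^p\rangle_{v_k}=\langle\Gamma^p\rangle_0+\tau\,\bbE[\nabla\Gamma^p\cdot\nabla\varphi_{z_k}]+O(\tau^2|p|^2)=\tau\nu\,\Phi(p,z_k)+O(\tau^2|p|^2).
\]
Inserting this into \eqref{eq:Q}, with $|p_k|\le3\Dm$, yields
\[
Q(s_k)=\tfrac12\tau^2\nu\Big[\Psi\Phi(p_k,z_k)+O\Big(\frac{\tau+\Dm}\nu\,|p_k|^2\Big)\Big].
\]
The map $\Phi$ is quadratic in its first argument. By \eqref{eq:lip}, \eqref{eq:dir}, \eqref{eq:alpha} and $|\xi(t)|\gtrsim\nu$, we get
\[
Q(s_k)=\tfrac12\tau^2\nu\,\alpha_k^2\Big[\Psi\Phi(\xi(t),z(t))+O\Big(\frac\tau{\nu^2}+\frac{\Dm}{\nu^3}\Big)|\xi(t)|^2\Big].
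\]
By \eqref{eq:curv} and \eqref{eq:small}, the first term dominates. Hence
\begin{equation}\label{eq:Qlow}
\|Q(s_k)\|\gtrsim\tau^2\nu^3\alpha_k^2\qquad\text{for all }k\in\mathcal I:=\{k(t):t\in I\}.
\end{equation}

\emph{Step 5: Counting.}
By \eqref{eq:gain} and \eqref{eq:short}, $\|Q(s_k)\|^2\le2\,\pred_k\le\frac2\rho(F_k-F_{k+1})$ for $k\in\mathcal I$. All these indices have $t_k\ge1$. Summing, and using \eqref{eq:budget} and \eqref{eq:Qlow}, we find
\[
\sum_{k\in\mathcal I}\alpha_k^4\lesssim\frac{\lambda}{\tau^4\nu^6}.
\]
On the other hand, $\sum_{k\in\mathcal I}\alpha_k\ge1/2$. H\"older's inequality gives
\begin{equation}\label{eq:count}
(\#\mathcal I)^3\gtrsim\tau^4\nu^6/\lambda .
\end{equation}

It remains to choose $j$. We have $\varepsilon/\nu^2\le N^{-5/3}$. By Proposition~\ref{prop:gaps} and \eqref{eq:target}, there is a deterministic $j$ with $\lambda_j\in[\varepsilon,1]$ and
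\[
3\ell^{C_2}\varepsilon/\nu^2\le\lambda_j\lesssim\varepsilon/\nu^2 .
\]
If the loss after $K$ steps is at most $\varepsilon$, then \eqref{eq:floor} forces $t_K>3$. Thus $K\ge\#\mathcal I$, and \eqref{eq:count} gives
\[
K^3\gtrsim\tau^4\nu^8/\varepsilon=(N^{4\beta}\varepsilon)^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
Let $C_0$ serve for both Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} with $\rho=1/4$. Since $k\ge N^{2\delta}$, Lemma~\ref{lem:rep} provides $C_3\ge2$ such that, for large $N$, the number $\ell=(\log k)^{C_3}$ is a size parameter for every $\varepsilon\in[N^{-2}k^{-4},1)$. Choose $b$ so small that $k\le\exp(N^b)$ implies $\ell^{C_0}\le N^{\min\{\delta,1\}/4}$. The conditions on $N$ and $\Dm$ in both theorems then hold. Put
\[
\varepsilon_+=8\ell^{3C_0}N^{-2}k^{-3},\qquad\varepsilon_-=\tfrac12\ell^{-3C_0}N^{-2}k^{-3}.
\]
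For large $N$, both numbers lie in $[N^{-2}k^{-4},N^{-2}]$. Theorem~\ref{thm:upper} gives $K^N(\varepsilon_+)\le\ell^{C_0}N^\delta+k/2\le k$, and Theorem~\ref{thm:lower} gives $K^N(\varepsilon_-)>k$. Since the loss is nonincreasing, $\varepsilon_-<L^N(\theta_k)\le\varepsilon_+$. The probability of failure is at most $2/\ell\le1/\log N$.
\end{proof}

\end{document}
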